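\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\hk}{\widehat{\kappa}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Order-optimal greedy double-block methods for sparse solutions of Gaussian linear and polynomial ridge equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Keywords:} nonlinear equations, sparse solutions, double-block method, sparse phase retrieval, query complexity

\begin{abstract}
We determine, up to constant factors, how many entries of a standard Gaussian $m\times n$ matrix must be read to recover a fixed $s$-sparse vector exactly, with probability $0.9$, from noiseless equations $h(\ip{a_i}{x})=y_i$. Let $n$ be large, $s\ge\log^3n$ and $m\le n$. For linear equations with $m\ge s\log^2n$, the answer is $\Theta(ns/\log(m/s))$. The answer is the same for every fixed nonconstant polynomial $h$, provided that $m\ge(s\log n)^{2+\varepsilon}$ and the norm of the solution lies in $[1,2]$. For even $h$, recovery is up to sign. This covers real sparse phase retrieval, where the usual guarantees require reading order $ns^2\log n$ entries. The upper bounds are attained in polynomial time by combining greedy rows with shrinking column blocks. The lower bound holds for all adaptive randomized methods. In the same ranges, methods that read only whole rows and whole columns need $\Theta(ns)$ entries.
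\end{abstract}

\section{Introduction}\label{sec1}

We consider the recovery of a sparse solution $\hx\in\R^n$ of the system
\begin{equation}\label{eq:sys}
F_i(x)=h(\ip{a_i}{x})-y_i=0,\qquad 1\le i\le m,
\end{equation}
where $h$ is a polynomial and $a_1,\dots,a_m$ are the rows of a Gaussian matrix $A$. The choice $h(z)=z$ is compressed sensing, and $h(z)=z^2$ is sparse phase retrieval.

Kaczmarz-type methods save work by using part of the Jacobian at each step. The sparse Kaczmarz method \cite{Lorenz} and the nonlinear Bregman--Kaczmarz method \cite{Gower} use one row, and the method of \cite{BaoJiang} uses a block of columns. Bao, Li, Xing and Li \cite{Bao} proposed the greedy double-block nonlinear Bregman--Kaczmarz (GDBNK) method, which intersects the rows of large residual with $\tau$ random columns. They observed savings in time and left the optimal choice of $\tau$ and the other parameters open. This raises a more basic question: how much can any choice of row and column blocks save, and are double blocks needed for it?

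For \eqref{eq:sys} we have $\nabla F_{I,J}(x)=\operatorname{diag}(h'(A_{I,:}x))A_{I,J}$. We therefore measure cost by the number of entries of $A$ that are read, for residuals and Jacobians together. Suppose that $n$ is large, $\hx$ has at most $s$ nonzero entries, $1\le\|\hx\|_2\le2$, $s\ge\log^3n$ and $m\le n$. We prove that the optimal cost is
\begin{equation}\label{eq:main}
\Theta\!\left(\frac{ns}{\log(m/s)}\right)
\end{equation}
for linear equations if $m\ge s\log^2n$, and for every fixed nonconstant polynomial if $m\ge(s\log n)^{2+\varepsilon}$. This is asymptotically smaller than the number of entries in $s$ equations. For methods that read whole rows and whole columns, in any adaptive combination, the optimal cost is $\Theta(ns)$. Hence double blocks gain a factor of order $\log(m/s)$, and no method gains more. The methods attaining \eqref{eq:main} use a greedy row rule, as GDBNK does, but replace its Bregman step by sequential tests on the columns. We do not claim that GDBNK itself is optimal.

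Standard solvers multiply by the transpose of the matrix, so they read every entry of the rows that they use. For general $s$-sparse vectors, their guarantees require order $s\log(n/s)$ rows in the linear case \cite{CoSaMP} and order $s^2\log n$ rows in phase retrieval \cite{CLM,SPARTA}. In the second case \eqref{eq:main} improves the cost by more than a factor $s$. Sublinear algorithms are known for specially designed matrices \cite{GLPS}, whereas our matrix is given and dense. The closest access model is regression with a limited number of observed attributes per example \cite{CSS,MS}. Here the method sees all right-hand sides first and distributes its reads freely. Lower bounds for linear systems in terms of matrix--vector products appear in \cite{DEM}, but one such product already reads all of $A$.

Several ingredients come from earlier work. Measuring covariates only for extreme responses is the idea of selective genotyping \cite{LB}, and rows with large responses are used for initialization in \cite{SPARTA}. Sequential tests for support recovery are studied in \cite{MN}, and the search for one atypical coordinate among many in \cite{JHR}. Starting phase retrieval from one support coordinate appears in \cite{WR}. Rotations of Gaussian samples are a common tool in average-case reductions \cite{BB}. To our knowledge, neither bound in \eqref{eq:main} was known.

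We write $S$ for the support of $\hx$ and call the columns outside $S$ \emph{null}. The ratio of the largest to the smallest nonzero $|\hx_j|$ is $R$. The norm $\|\cdot\|$ is Euclidean, $\Phi$ is the standard normal distribution function, and $\phi(\cdot\,;v)$ is the density of $N(0,v)$. Positive constants $c,C$ may change from line to line and depend only on $h$. In Section \ref{sec4} they are absolute. Operation counts assume exact real arithmetic, with unit cost for elementary functions, random draws and roots of $h(z)=y$.

Section \ref{sec2} describes the methods and Section \ref{sec3} analyzes them. Section \ref{sec4} proves the lower bounds, and Section \ref{sec5} concludes.

\section{Greedy double-block methods}\label{sec2}

We begin with the model and two lemmas.

\begin{definition}\label{def:Q}
The entries of $A$ are independent $N(0,1)$ variables, $\hx$ is independent of $A$, and $y_i=h(\ip{a_i}{\hx})$. A \emph{method} is a measurable, possibly randomized procedure that knows $h,m,n,s,y$ and reads entries of $A$ adaptively. It \emph{succeeds} if it returns $\hx$, or one of $\pm\hx$ when $h$ is even. Let $Q_h(m,n,s)$ be the least $q$ such that some method reading at most $q$ entries succeeds with probability at least $0.9$ for each $\hx$ with $|S|\le s$ and $1\le\|\hx\|\le2$. Define $Q_h^{\mathrm{rc}}(m,n,s)$ in the same way for methods that read only whole rows and whole columns.
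\end{definition}

\begin{assumption}\label{asm}
The polynomial $h$ is fixed and nonconstant, $n$ is sufficiently large, $m\le n$, $s\ge\log^3n$ and $1\le|S|\le s$.
\end{assumption}

For $0<\theta\le1$ put $N(\theta)=\lceil160\,\theta^{-2}\log n\rceil$. The procedure $\mathrm{Test}(\theta)$ inspects numbers $X_1,\dots,X_{N(\theta)}$ in order. It stops and \emph{rejects} at the first $l\ge40\,\theta^{-2}$ with $|X_1+\dots+X_l|<\theta l/2$. If there is no such $l$, it \emph{accepts}.

\begin{lemma}\label{lem:test}
Let the $X_i\in[-1,1]$ be independent and identically distributed with mean $\mu$. If $|\mu|\ge\theta$, the test accepts with probability at least $0.99$. If $|\mu|\le\theta/4$, it accepts with probability at most $n^{-4}$ and inspects at most $C\theta^{-2}$ numbers in expectation.
\end{lemma}

\begin{proof}
For the first claim assume $\mu\ge\theta$, by symmetry. By Hoeffding's lemma, the process $\exp(\frac\theta2\sum_{i\le l}(\mu-X_i)-\theta^2l/8)$ is a supermartingale. At a rejection it exceeds $e^{\theta^2l/8}\ge e^5$, which happens with probability at most $e^{-5}$. If $|\mu|\le\theta/4$, Hoeffding's inequality bounds the probability of surviving a step $l\ge40\,\theta^{-2}$ by $2e^{-\theta^2l/32}$. Taking $l=N(\theta)$ and summing over $l$ give the other two claims.
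\end{proof}

\begin{lemma}\label{lem:means}
Let $a\sim N(0,I_n)$, let $u$ be a unit vector, and put $\zeta=\ip au$.
\begin{itemize}
\item[(i)] $\sgn(u_j)\,\E[\sgn(a_j\zeta)\mid\zeta]\ge\frac23\min\{1,|u_j\zeta|\}$. If $|u_j|\le\frac12$, the left side is at most $|u_j\zeta|$.
\item[(ii)] If $|\zeta|\ge2$, then $\E[2^{-1/2}-e^{-a_j^2/2}\mid\zeta]\ge\frac1{16}\min\{1,u_j^2\zeta^2\}$.
\item[(iii)] Let $w$ be a unit vector with $w_j=0$, and put $\gamma=\ip wu$. If $|\zeta|\ge5$, then
\[
\sgn(u_j\gamma)\,\E[\sgn(a_j\ip aw)\mid\zeta]\ge\tfrac14\min\{1,|u_j\zeta|\}\min\{1,|\gamma\zeta|\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Given $\zeta$, we have $a_j\sim N(u_j\zeta,1-u_j^2)$. Put $t=|u_j|/(1-u_j^2)^{1/2}\in[0,\infty]$. The left side of (i) equals $2\Phi(t|\zeta|)-1$, and $\frac23\min\{1,x\}\le2\Phi(x)-1\le0.8x$ for $x\ge0$. This proves (i). Part (ii) follows from
\[
\E[e^{-a_j^2/2}\mid\zeta]=\frac{\exp(-u_j^2\zeta^2/(4-2u_j^2))}{\sqrt{2-u_j^2}}
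\le2^{-1/2}e^{u_j^2/2-u_j^2\zeta^2/4}\le2^{-1/2}e^{-u_j^2\zeta^2/8}.
\]

For (iii) we may assume $u_j,\gamma>0$, and then both are less than $1$. Put $t'=\gamma/(1-\gamma^2)^{1/2}$ and $B=\min\{1,t|\zeta|\}\min\{1,t'|\zeta|\}$. The product of the conditional means of $\sgn a_j$ and $\sgn\ip aw$ is at least $4B/9$. Their conditional standard deviations are at most $2e^{-t^2\zeta^2/4}$ and $2e^{-t'^2\zeta^2/4}$. The conditional correlation of $a_j$ and $\ip aw$ is $-tt'$. Gebelein's inequality \cite{Geb} states that functions of two jointly Gaussian variables are, in modulus, no more correlated than the variables themselves. Since $xe^{-x^2/4}\le\min\{1,x\}$, the covariance of the two signs is at most $4B/\zeta^2$ in modulus. Finally, $\frac49-\frac4{25}>\frac14$.
\end{proof}

Algorithm \ref{alg1} treats a linear system $Ax=b$. An entry is read only when it is needed. In particular, a rejected column is not read in the remaining rows of the current greedy block, so the column block shrinks from row to row.

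\begin{algorithm}[htbp]
\caption{Greedy double-block method for linear equations}\label{alg1}
\begin{algorithmic}[1]
\Require $b$, $s$, $\ell\ge1$
\State Reserve a set $I_0$ of $16s$ rows. Set $T=\emptyset$ and $\alpha_0=\infty$.
\For{$t=1,2,\dots$}
\State Let $x$ minimize $\|b_{I_0}-A_{I_0,:}x\|$ among vectors supported on $T$. Write $r_i=b_i-\ip{a_i}x$.
\State Set $\sigma_t=\|r_{I_0}\|/\sqrt{16s}$. If $\sigma_t=0$, \textbf{return} $x$.
\State Set $\alpha_t=\min\{\alpha_{t-1}/2,\sigma_t\}$, $K_t=\sigma_t^2/\alpha_t^2$ and $\theta_t=\frac16\min\{1,\sqrt{\ell/K_t}\}$.
\State Scan unused rows until a block $I_t$ of $N(\theta_t)$ rows with $r_i^2\ge\ell\sigma_t^2$ is found.
\State For each $j\notin T$, run $\mathrm{Test}(\theta_t)$ on $(\sgn(a_{ij}r_i))_{i\in I_t}$. Add the accepted columns to $T$.
\EndFor
\end{algorithmic}
\end{algorithm}

When $R$ is extremely large there can be order $s$ stages, and one new entry per column and stage is too many. The following optional \emph{filter} avoids this. Reserve $\lceil C\ell\log s\rceil$ further rows and read them completely, once. In a stage with $K_t\le\ell$, test column $j$ only if the average of $\sgn(a_{ij}r_i)$ over these rows is at least $1/(200\sqrt\ell)$ in modulus.

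For a general polynomial, put $\kappa=\|\hx\|\in[1,2]$, $u=\hx/\kappa$ and $\zeta_i=\ip{a_i}u$. Call row $i$ \emph{$\lambda$-greedy} if $|y_i|>\max_{|z|\le\lambda}|h(z)|$. There is $\lambda_0=\lambda_0(h)>0$ such that $h$ is strictly monotone on each of the half-lines $|z|\ge\lambda_0$ and, for $\lambda\ge\lambda_0$,
\begin{equation}\label{eq:tails}
\text{row $i$ is $\lambda$-greedy}\iff\kappa\zeta_i\notin[-t_-,t_+],
\qquad\text{for some $t_\pm$ with }\min\{t_-,t_+\}=\lambda.
\end{equation}
Let $\chi_i$ be the indicator that row $i$ is $\lambda_0$-greedy. With the thresholds for $\lambda_0$,
\[
\psi(\kappa):=\E\chi_i=\sum_\pm\Phi(-t_\pm/\kappa),\qquad
\beta(\kappa):=\E[\chi_i(\zeta_i^2-1)]=\sum_\pm\frac{t_\pm}\kappa\,\phi\Bigl(\frac{t_\pm}\kappa;1\Bigr).
\]
Both functions are smooth, and $\psi'>0$ and $\beta>0$ on $[1,2]$.

Take disjoint groups $G_1,\dots,G_4$ of $\lfloor m/5\rfloor$ rows and one spare row. Let $\hk\in[1,2]$ make $\psi(\hk)$ closest to the average of $\chi_i$ over $G_1$. It is enough to compute $\hk$ to within $1/m$. On the first $M=\lceil Cs^2\log n\rceil$ rows of $G_2$ define
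\[
Y_{jj'}=\frac1{M\beta(\hk)}\sum_i\chi_i\,(a_{ij}a_{ij'}-\mathbf 1_{j=j'}).
\]
Entries of $Y$ are computed only on demand and are then stored. Algorithm \ref{alg2} grows a rough estimate $w$ of $\pm u$ and uses it to build a linear system.

\begin{algorithm}[htbp]
\caption{Greedy double-block method for polynomial ridge equations}\label{alg2}
\begin{algorithmic}[1]
\Require $h$, $y$, $s$, $\ell\ge\max\{25,\lambda_0^2\}$
\State Set $T=\emptyset$ and $w=0$.
\While{$\|w\|^2<0.9$}
\State Set $g=\max\{\|w\|^2,1/(100s)\}$. For $j\notin T$, draw independent $q_j$ uniform on $[0,1]$.
\State Set $\alpha_j^2=1/(100s)$ if $q_j\le200g$, and $\alpha_j^2=q_j/200$ otherwise.
\State Let $I$ be the next $N(1/(64s))$ rows of $G_3$ that are $2\sqrt\ell$-greedy.
\State If $T=\emptyset$, test each $j$ on $(2^{-1/2}-e^{-a_{ij}^2/2})_{i\in I}$ with $\theta_j=\frac1{16}\min\{1,\alpha_j^2\ell\}$.
\State Otherwise test each $j\notin T$ on $(\sgn(a_{ij}\ip{a_i}w))_{i\in I}$ with
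\Statex \qquad\qquad $\theta_j=\frac15\min\{1,\alpha_j\sqrt\ell\}\min\{1,\|w\|\sqrt\ell\}$.
\State Add to $T$ the accepted columns with $Y_{jj}\ge1/(200s)$.
\State For $j\in T$ set $w_j=Y_{jj_0}/\sqrt{Y_{j_0j_0}}$, where $j_0$ is the first column added to $T$.
\EndWhile
\State Set $m'=\lfloor m^{0.6}\rfloor$ and $\lambda=\hk\sqrt{0.7\log m}$. Pair the first $2m'$ $\lambda$-greedy rows of $G_4$.
\For{$\varsigma=\pm1$}
\State For these rows, solve $h(z_i)=y_i$ with $|z_i|>\lambda$ and $\sgn z_i=\varsigma\sgn\ip{a_i}w$.
\State For each pair $(i,i')$, draw $\widetilde b\sim N(0,\hk^2)$ and find $\vartheta$ with $z_i\cos\vartheta+z_{i'}\sin\vartheta=\widetilde b$.
\State Apply Algorithm \ref{alg1} to the $m'$ equations $\ip{a_i\cos\vartheta+a_{i'}\sin\vartheta}x=\widetilde b$.
\EndFor
\State \Return an output of Algorithm \ref{alg1} that satisfies the spare equation.
\end{algorithmic}
\end{algorithm}

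All $\theta_j$ are at least $1/(64s)$, so the block $I$ is long enough. The angle $\vartheta$ is chosen as a function of $z_i,z_{i'},\widetilde b$ only. A run, or a branch of the loop over $\varsigma$, is abandoned if a step cannot be carried out, if $|T|>s$, or if it exceeds the cost bound stated in the next section.

\section{Convergence and cost analysis}\label{sec3}

\begin{theorem}\label{thm:lin}
Suppose that Assumption \ref{asm} holds, $h(z)=z$, and $m\ge C_0s\log n$ for a sufficiently large constant $C_0$. Put $L_1=\log(m/(s\log n))$ and $\ell=L_1/4$. Each of the following holds with probability at least $0.99$.
\begin{itemize}
\item[(a)] Without the filter, Algorithm \ref{alg1} returns $\hx$ within $C(ns/L_1+n\min\{s,\log(sR)\}+s^3)$ operations.
\item[(b)] With the filter, it returns $\hx$ in polynomial time after reading at most $Cns/L_1$ entries, whatever the value of $R$.
\end{itemize}
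\end{theorem}

\begin{proof}
With probability at least $1-2e^{-s/2}$, all singular values of $A_{I_0,S}/\sqrt{16s}$ lie in $[\frac12,\frac32]$; see \cite[Corollary 5.35]{Ver}. Condition on such a matrix. We study the \emph{ideal run}, which has an unlimited supply of rows, has no filter or budget, and ignores acceptances of null columns. Its iterates and row blocks depend only on the columns in $S$. Since $T\subseteq S$, the error $e=\hx-x$ at stage $t$ satisfies
\begin{equation}\label{eq:sigma}
\tfrac12\|e\|\le\sigma_t\le\tfrac32\|e\|,\qquad\sigma_t\le\tfrac32\|\hx_{S\setminus T}\|.
\end{equation}
The last inequality compares $x$ with the competitor $\hx_T$. In particular, the ideal run can only return $\hx$.

Given the past, the rows of $I_t$ are independent Gaussian vectors conditioned on $|\ip{a_i}e|\ge\sqrt\ell\,\sigma_t$. Apply Lemma \ref{lem:means}(i) to the unit vector $e/\|e\|$. If $j\notin T$ and $|\hx_j|\ge\alpha_t$, then
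\[
\frac{|e_jr_i|}{\|e\|^2}\ge\frac{\alpha_t\sqrt\ell}{4\sigma_t}=\frac14\sqrt{\ell/K_t}.
\]
The mean of the tested numbers is thus at least $\theta_t$ in modulus, and $j$ is accepted with probability at least $0.99$. For a null column the mean is zero.

We next bound the sum of the $K_t$. Fix $j\in S$ and consider the stages at whose start $j\notin T$. Those with $\alpha_t>|\hx_j|$ contribute at most $4/3$ to $\sum_t\hx_j^2/\alpha_t^2$, because $\alpha_t$ at least halves at each stage. While $j\notin T$, \eqref{eq:sigma} gives $\sigma_t\ge|\hx_j|/2$. Hence the first $\alpha_t\le|\hx_j|$ is at least $|\hx_j|/2$, and afterwards $\alpha_t$ halves exactly. The stage that comes $p\ge0$ steps later contributes at most $4^{p+1}$, and does so with probability at most $0.01^p$. Summing over $j$ and using \eqref{eq:sigma}, we obtain
\begin{equation}\label{eq:sumK}
\E\sum_tK_t\le\frac94\Bigl(\frac43+\frac4{0.96}\Bigr)s\le13s.
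\end{equation}
Let $t_*$ be the number of stages in which tests are run. Since $K_t\ge1$, we have $\E t_*\le13s$, so the run terminates almost surely. After $C\log(sR)$ stages, $\alpha_t$ is below every nonzero $|\hx_j|$, and $p$ further stages leave a column of $S$ outside $T$ with probability at most $s\cdot0.01^p$. Thus also $\E t_*\le C\log(sR)$.

A scanned row is selected with probability at least $2\Phi(-\frac32\sqrt\ell)\ge ce^{-2\ell}$, and $N(\theta_t)\le CK_t\log n$. By \eqref{eq:sumK}, the expected number of rows used is at most
\[
Ce^{2\ell}s\log n=Cme^{-L_1/2}.
\]
For large $C_0$ the available rows therefore suffice with probability $0.999$. The expected work on columns in $S$, including the residuals of scanned rows, is at most $Csme^{-L_1/2}\le Cns/L_1$. By Lemma \ref{lem:test}, the expected work on null columns is at most
\begin{equation}\label{eq:null}
Cn\,\E\sum_t(1+K_t/\ell)\le Cn(\E t_*+s/\ell).
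\end{equation}
Some null column is accepted with probability at most $n^{-3}\E t_*$. Otherwise the actual run follows the ideal run. Updating a QR factorization of $A_{I_0,T}$ and computing $x$ and $\sigma_t$ cost $O(s^2)$ operations per added column and per stage. Markov's inequality now proves (a).

For (b), note that the filter rows are independent of the ideal run. Consider a stage with $K_t\le\ell$, so that $\theta_t=1/6$. On a selected row the mean of $|r_i|/\|e\|$ is at most $\frac32\sqrt\ell+1\le\frac52\sqrt\ell$. If $|e_j|/\|e\|\le1/(60\sqrt\ell)$, Lemma \ref{lem:means}(i) bounds the modulus of the tested mean by $\theta_t/4$, so $j$ is accepted with probability at most $n^{-4}$. For any other $j$, the mean of $\sgn(a_{ij}r_i)$ on a filter row has modulus
\[
\frac2\pi\arcsin\frac{|e_j|}{\|e\|}\ge\frac1{100\sqrt\ell}.
\]
By Hoeffding's inequality such a column fails the filter with probability at most $s^{-4}$. A null column passes it with probability at most $s^{-4}$.

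It follows that the filter changes no decision, except with probability $(s^{-3}+n^{-3})\E t_*=o(1)$. In \eqref{eq:null}, the stages with $K_t\le\ell$ now contribute at most $Cns^{-4}\E t_*$. The others contribute at most $Cns/\ell$, because there $1+K_t/\ell\le2K_t/\ell$. The filter rows contain at most $Cn\ell\log s\le Cns/\ell$ entries, since $s\ge\log^3n$. Markov's inequality proves (b).
\end{proof}

\begin{theorem}\label{thm:poly}
Suppose that Assumption \ref{asm} holds, $1\le\|\hx\|\le2$, and $m\ge C_0(s\log n)^2$ for a sufficiently large $C_0=C_0(h)$. Put $L_2=\log(m/(s\log n)^2)$ and $\ell=L_2/8$, and let the calls to Algorithm \ref{alg1} use the parameter of Theorem \ref{thm:lin} for $m'$ rows. With the filter, Algorithm \ref{alg2} succeeds with probability at least $0.9$, in polynomial time, after reading at most
\begin{equation}\label{eq:polycost}
Cns\left(\frac1{L_2}+\frac{\log s}{L_2^2}\right)
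\end{equation}
entries. Without the filter, it succeeds with the same probability, and its number of operations is at most \eqref{eq:polycost} plus $Cn\min\{s,\log(sR)\}$.
\end{theorem}

\begin{proof}
\emph{Step 1: accuracy of $w$.}
Chebyshev's inequality gives $|\hk-\kappa|\le Cm^{-1/2}$ with probability $0.99$. The summands of $Y_{jj'}$ have bounded subexponential norm and mean $\beta(\kappa)u_ju_{j'}$. Since $m^{-1/2}=o(1/s)$, Bernstein's inequality then gives
\[
|Y_{jj'}-u_ju_{j'}|\le10^{-5}/s\qquad(j,j'\in S)
\]
with probability $1-o(1)$. Condition on $G_1,G_2$ with these properties. We again study the ideal run, with unlimited rows in $G_3$ and with acceptances of null columns ignored.

Call $j$ \emph{large} if $u_j^2\ge1/(100s)$. An accepted large column is always added to $T$, and every $j\in T$ has $u_j^2\ge1/(400s)$. The entries of $Y$ that define $w$ thus have relative error at most $0.004$. Hence
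\begin{equation}\label{eq:w}
|w_j-\sgn(u_{j_0})u_j|\le0.01|u_j|\quad(j\in T),\qquad|\ip wu|\ge0.99\|w\|^2.
\end{equation}
Put $\gamma=\|u_T\|$. While the loop runs we have $\gamma^2<0.92$. The coordinates that are not large carry at most $0.01$ of $\|u\|^2$, so the large coordinates outside $T$ carry at least $1/20$.

\emph{Step 2: progress in one round.}
By \eqref{eq:tails}, the rows of $I$ satisfy $|\zeta_i|>\sqrt\ell\ge5$. Call a large $j\notin T$ \emph{eligible} if $\alpha_j\le|u_j|$. These events are independent and have probabilities $\min\{1,200\max\{g,u_j^2\}\}$. By Lemma \ref{lem:means}(ii)--(iii), \eqref{eq:w} and Lemma \ref{lem:test}, an eligible column is added to $T$ with probability at least $0.99$. Put
\[
Z=\sum_{j\ \mathrm{eligible}}\min\{u_j^2,g\}.
\]
If $200g\ge1$, all large $j\notin T$ are eligible and $Z\ge g/20$. If $200u_j^2\ge1>200g$ for some large $j\notin T$, then $Z\ge g$. In the remaining case $\E Z\ge10g$ and $\operatorname{Var}Z\le g\,\E Z$, so $Z\ge5g$ with probability at least $0.6$.

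Given the $q_j$, Markov's inequality shows that the missed columns account for more than half of $Z$ with probability at most $0.02$. Therefore each round increases $\gamma^2$ by at least $g/40\ge\gamma^2/50$ with conditional probability at least $1/2$. The expected number of rounds with $T=\emptyset$ is thus $O(1)$. So is the expected number with $\gamma^2$ in any given dyadic subinterval of $[1/(400s),1]$.

\emph{Step 3: cost of the rounds.}
The tested numbers of a null column have mean zero. If $T=\emptyset$, integration over $q_j$ gives $\E\alpha_j^{-4}\le Cs$, so a null column costs at most $C(1+s/\ell^2)$ in expectation. If $T\ne\emptyset$, then $g\le4\gamma^2$ and $\E\alpha_j^{-2}\le C(\gamma^2s+\log s)$. In this case the expected cost is at most
\[
C\,\E\theta_j^{-2}\le C\Bigl(1+\frac{\gamma^2s+\log s}\ell\Bigr)\Bigl(1+\frac1{\gamma^2\ell}\Bigr).
\]
Summing over the dyadic values of $\gamma^2$ bounds the expected total for one null column by
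\[
C\Bigl(\log s+\frac{s+\log^2s}\ell+\frac{s\log s}{\ell^2}\Bigr)\le Cs\Bigl(\frac1\ell+\frac{\log s}{\ell^2}\Bigr).
\]

There are $O(\log s)$ rounds in expectation. Hence a null column is accepted with probability $o(1)$, and the expected number of greedy rows used is at most $C(s\log n)^2=Cme^{-L_2}$. The expected work on columns in $S$, including $Y$, is then at most $Csme^{-L_2}\le Cns/L_2$. By \eqref{eq:tails}, a row is greedy with probability at least $\Phi(-2\sqrt\ell)\ge ce^{-L_2/2}$. The expected number of rows scanned is therefore at most $Cme^{-L_2/2}$, and scanning uses only $y$. For large $C_0$, with probability at least $0.99$, the loop follows the ideal run and ends within the bound \eqref{eq:polycost} without exhausting $G_3$.

\emph{Step 4: reduction to a Gaussian linear system.}
The rows of $G_4$ are independent of $w$ and $\hk$. Each is $\lambda$-greedy with probability at least $\Phi(-\lambda/\kappa)\ge m^{-0.36}$, so $2m'$ such rows exist with probability $1-o(1)$. They satisfy $\zeta_i^2\ge0.69\log m$. Given all $\zeta_i$, their components orthogonal to $u$ are independent standard Gaussian vectors on $u^\perp$.

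When the loop ends, \eqref{eq:w} gives $\ip wu^2\ge0.88\|w\|^2$. Take $\varsigma=\sgn\ip wu$. For a selected row, $\varsigma\sgn\ip{a_i}w\ne\sgn\zeta_i$ has conditional probability at most $e^{-5\zeta_i^2/2}\le m^{-1.7}$. Thus, with probability $1-o(1)$, all computed roots equal $\ip{a_i}{\hx}$. The angle $\vartheta$ exists whenever $\widetilde b^2\le2\lambda^2$, and this fails for some pair with probability at most $2m'm^{-0.7}=o(1)$.

For comparison, compute the angles from the true values $\ip{a_i}\hx$, with $\vartheta=0$ if no angle exists, and define the rows
\[
\widetilde a=(\widetilde b/\kappa)\,u+(I_n-uu^T)(a_i\cos\vartheta+a_{i'}\sin\vartheta).
\]
They satisfy $\ip{\widetilde a}\hx=\widetilde b$ and coincide with the constructed rows with probability $1-o(1)$. These angles are independent of the orthogonal components. Hence the rows $\widetilde a$ are independent, and each is the sum of a standard Gaussian vector on $u^\perp$ and an independent $N(0,\hk^2/\kappa^2)$ multiple of $u$. By Pinsker's inequality their joint law is within total variation distance $C\sqrt{m'}\,|\hk-\kappa|=o(1)$ of the law of a standard Gaussian matrix.

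Since $m'/(s\log n)\ge m^{0.1}/2$, Theorem \ref{thm:lin} applies with $L_1\ge c\log m$. An entry of the new system costs two entries of $A$, and $s^3\le Cns/L_2$. This branch therefore returns $\hx$ within the stated bounds with probability $0.99-o(1)$. The other branch is stopped at the same budget.

Finally, a candidate $x$ is independent of the spare row $a$. Almost surely it satisfies the spare equation only if the polynomial $h(\ip ax)-h(\ip a\hx)$ vanishes identically in $a$. The terms of highest degree then give $x=\pm\hx$, and $x=-\hx$ forces $h$ to be even. The failure probabilities add up to less than $0.1$.
\end{proof}

\section{Lower bounds}\label{sec4}

\begin{theorem}\label{thm:low}
There are absolute constants $c,C>0$ with the following property. Let $m\ge3s$ and $C\log m\le s\le cn$, and let $h$ be any polynomial. Suppose that a method either
\begin{itemize}
\item[(a)] reads at most $cns/\log(m/s)$ entries, or
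\item[(b)] reads only whole rows and whole columns, with at most $cns$ entries in total, and $m\le n$.
\end{itemize}
Then there is an $\hx$ with $s$ nonzero entries, all in $[s^{-1/2},2s^{-1/2}]$, for which the output $x$ satisfies $\min_\pm\|x\pm\hx\|\le\|\hx\|/4$ with probability at most $1/2$.
\end{theorem}

We give the method $b=A\hx$, which determines $y$, and rescale $\hx$. Let $S$ be a uniformly random set of size $s$, and let $\hx_j$, $j\in S$, be independent and uniform on $[1,2]$. Put $L=\log(m/s)\ge1$.

The absence of noise is the main difficulty. A complete row imposes an exact constraint on $\hx$, and one row would identify $S$ if the nonzero entries were known. We will treat partly read rows by a martingale argument and complete rows by integrating over the unknown entries of $\hx$.

Consider a game in which a strategy sees $b$ and has three kinds of moves. It may \emph{read} an entry not yet seen, \emph{open} a column $j$ and learn $\hx_j$, or \emph{expose} a row and learn all its entries. A read is \emph{early} if its column has not been opened, and \emph{late} otherwise. Entries learned by exposure do not count as reads.

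\begin{lemma}\label{lem:game}
Let $m\ge3s$, $s\ge C\log m$ and $0<\nu\le n/4$, and let $1\le k\le s/8$ be an integer. Suppose that a strategy opens at most $\nu$ columns, exposes at most $k$ rows, and makes at most $\nu$ reads in each row and at most $k$ early reads in each column. Then it opens at least $s/8$ columns of $S$ with probability at most
\[
\tfrac14+e^{C(s+kL)}(\nu/n)^{s/8}.
\]
\end{lemma}

\begin{proof}
We may fix the internal randomness of the strategy. Let $J_i$ be the set of columns that have been opened or have been read in row $i$. End the game as soon as $|J_i\cap S|\ge s/8$ for some $i$, and call this event $\mathcal W$. It suffices to bound $\PP(\mathcal W)$.

Put $V=\|\hx\|^2\in[s,4s]$. With sums over the reads made so far in row $i$, define
\[
\rho_i=b_i-\sum_{\mathrm{all}}a_{ij}\hx_j,\qquad v_i=V-\sum_{\mathrm{all}}\hx_j^2,\qquad
\mu_i=\sum_{\mathrm{early}}a_{ij}\hx_j,\qquad\omega_i=\sum_{\mathrm{early}}\hx_j^2.
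\]
These quantities stop changing when the row is exposed. Throughout the game $|J_i\cap S|\le s/8+1$, and hence
\begin{equation}\label{eq:ranges}
s/2\le v_i\le4s,\qquad\omega_i\le s,\qquad\sum_i\omega_i\le4sk.
\end{equation}
Let $H$ be the set of exposed rows and $U$ the set of unopened columns of $S$ at the end. Then $|U|\ge3s/4$.

\emph{Step 1: a reference law.}
Under $\PP_0$, draw $S$ and $\hx$ as before. Independently draw $\bar V$ uniformly from $\Gamma=\{s(1+l/m):l=0,\dots,3m\}$, and then $b\sim N(0,\bar VI_m)$. For row $i$ put
\[
r_i=b_i-\sum_{\mathrm{late}}a_{ij}\hx_j=\rho_i+\mu_i,\qquad d_i=\bar V-\sum_{\mathrm{late}}\hx_j^2\ge s/4.
\]
Answer a late read of $(i,j)$ by a number $a$ with density
\[
\phi(a;1)\,\phi(r_i-a\hx_j;d_i-\hx_j^2)/\phi(r_i;d_i).
\]
Answer all early reads and exposures by independent $N(0,1)$ numbers.

These answers depend on $(S,\hx)$ only through the opened columns. Fix $i$ and ignore the stopping conditions of the other rows. Given the history and the current set $J_i\cap S$, the rest of $S$ is uniform outside $J_i$. Since $|J_i|\le2\nu\le n/2$, each new element of $J_i$ lies in $S$ with conditional probability at most $2s/n$. With $p=\lceil s/8\rceil$, a union bound gives
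\begin{equation}\label{eq:P0}
\PP_0(\mathcal W)\le m\Bigl(\frac{2e\nu}p\Bigr)^p\Bigl(\frac{2s}n\Bigr)^p\le e^{Cs}(\nu/n)^{s/8}.
\end{equation}

\emph{Step 2: a likely event under the true law.}
Put
\[
\Lambda=\sum_{i=1}^m\Lambda_i,\qquad\Lambda_i=\log\frac{\phi(\rho_i;v_i)}{\phi(\rho_i+\mu_i;v_i+\omega_i)}.
\]
We claim that, for $D=C(s+kL)$, the event $\mathcal G$ that at the end of the game
\begin{equation}\label{eq:good}
\Lambda\le D,\qquad\sum_{i\in H}\frac{\rho_i^2}{v_i}\le D,\qquad\det(A_{H,U}A_{H,U}^T)\ge s^{|H|}e^{-D}
\end{equation}
has probability at least $3/4$.

Condition on $\hx$. Given the history, the unseen entries of an unexposed row are standard Gaussian, conditioned on one linear equation. Thus a read of $(i,j)$ with $j\in S$ yields $\xi=a_{ij}\hx_j$ with density
\begin{equation}\label{eq:bridge}
\phi(\xi;\hx_j^2)\,\phi(\rho_i-\xi;v_i-\hx_j^2)/\phi(\rho_i;v_i).
\end{equation}
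This is the transition law of a Brownian bridge. We may therefore realize the game with independent Brownian motions $W_i$, so that $b_i=W_i(V)$ and always $\rho_i=W_i(V)-W_i(V-v_i)$. Null entries and exposures are drawn from their conditional laws with additional randomness. Put $z_i=\sup_{t\le4s}|W_i(t)|/\sqrt s$. Then $\rho_i^2\le4sz_i^2$ and $\PP(z_i>t)\le2e^{-t^2/8}$, so
\begin{equation}\label{eq:top}
\E\sum_i(z_i^2-8L)_+\le16me^{-L}=16s.
\end{equation}
Since $|H|\le k$, this gives $\E\sum_{i\in H}\rho_i^2/v_i\le C(s+kL)$.

Next put $\eta_i=\rho_i/v_i$, so that $\eta_i^2\le16z_i^2/s$ at all times. Under \eqref{eq:bridge}, $\xi$ has mean $\hx_j^2\eta_i$ and variance at most $\hx_j^2$. The read changes $\eta_i$ to
\[
\eta_i'=\eta_i-\frac{\xi-\hx_j^2\eta_i}{v_i-\hx_j^2}.
\]
Hence $\eta_i$ is a martingale, and the conditional mean of $\xi\eta_i'$ is at most $\hx_j^2\eta_i^2$. The game has boundedly many moves, so in this mean $\eta_i'$ may be replaced by the final value of $\eta_i$. Summing over the early reads gives, for the final values,
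\[
\E[\mu_i\eta_i]\le\frac{16}s\,\E[\omega_iz_i^2].
\]
Splitting $\mu_i$ into its predictable and martingale parts and using $\omega_i\le s$, we also get
\[
\E\mu_i^2\le32\,\E[\omega_iz_i^2]+2\,\E\omega_i.
\]
The formula for the Gaussian density gives $\Lambda_i\le\mu_i\eta_i+(\omega_i+\mu_i^2)/(2v_i)$. By \eqref{eq:ranges} and \eqref{eq:top},
\[
\E\Lambda\le\frac Cs\,\E\sum_i\omega_i(1+z_i^2)\le C(s+kL).
\]
Moreover, $e^{-\Lambda}$ is a martingale with initial value $1$. Indeed, an early read leaves $\phi(\rho_i+\mu_i;v_i+\omega_i)$ unchanged, and for a late read integration against \eqref{eq:bridge} is a convolution of Gaussian densities. Thus $\E\Lambda_-\le1$ and $\E\Lambda_+\le C(s+kL)$. By Markov's inequality, each of the first two conditions in \eqref{eq:good} fails with probability at most $1/12$.

For fixed $H$ and $U\subseteq S$ with $|H|\le k$ and $|U|\ge3s/4$, the determinant in \eqref{eq:good} is a product of independent $\chi^2$ variables with $|U|,\dots,|U|-|H|+1$ degrees of freedom. Therefore
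\[
\E\frac{s^{|H|}}{\det(A_{H,U}A_{H,U}^T)}=\prod_{l=0}^{|H|-1}\frac s{|U|-l-2}\le2^k.
\]
There are at most $2^s(em/k)^k\le e^{2s+kL}$ such pairs. Markov's inequality and a union bound show that the third condition also fails with probability at most $1/12$. This proves the claim.

\emph{Step 3: comparison of the two laws.}
Fix $S$ and a list of moves that ends in $\mathcal W$. This fixes $H$, $U$ and the positions of the seen entries. Call $b$, the seen entries and $\hx_{S\setminus U}$ the \emph{data}. Whether the strategy makes this list of moves is determined by the data. Let $f$ be the standard Gaussian density of the seen entries. Under $\PP_0$ the conditional densities telescope, so the density of the data on this event is
\[
p_0=\frac f{|\Gamma|}\sum_{\bar V\in\Gamma}\prod_{i=1}^m\phi(r_i;d_i).
\]
It does not involve $\hx_U$.

Under $\PP$, we compute the density for these fixed positions. Given $\hx$ and the seen entries, the variables $\rho_i$, $i\notin H$, are independent $N(0,v_i)$, while $b_H=A_{H,S}\hx$. A linear change of variables in $\hx_U$ shows that the density of the data, restricted to $\mathcal G$, is
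\[
p_1=\frac f{\sqrt{\det(A_{H,U}A_{H,U}^T)}}\int_{\mathcal Z}\mathbf 1_{\mathcal G}\prod_{i\notin H}\phi(\rho_i;v_i)\,d\hx_U,
\qquad\mathcal Z=\{\hx_U\in[1,2]^U:A_{H,S}\hx=b_H\}.
\]
The integral is taken with respect to volume of dimension $|U|-|H|$. The set $\mathcal Z$ lies in a ball of radius $\sqrt s/2$. Its volume is at most $e^{\pi s/4}$, because $\int e^{-\pi\|x\|^2}dx=1$ in every dimension.

On $\mathcal G$ we have
\[
\prod_{i\notin H}\phi(\rho_i;v_i)=\frac{e^\Lambda\prod_{i=1}^m\phi(r_i;v_i+\omega_i)}{\prod_{i\in H}\phi(\rho_i;v_i)}
\le e^{3D/2}(8\pi s)^{|H|/2}\prod_{i=1}^m\phi(r_i;v_i+\omega_i).
\]
Round $V$ up to the nearest $\bar V\in\Gamma$. Then $0\le d_i-(v_i+\omega_i)\le s/m$, so $\phi(r_i;v_i+\omega_i)\le(1+2/m)^{1/2}\phi(r_i;d_i)$. The last product is therefore at most $e|\Gamma|p_0/f$. Together with the determinant bound and $\log m\le s$, this yields
\[
p_1\le e^{2D+1+\pi s/4}(8\pi)^{k/2}(3m+1)\,p_0\le e^{C(s+kL)}p_0.
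\]
Integrate over the data, sum over the lists of moves and average over $S$. We obtain $\PP(\mathcal W\cap\mathcal G)\le e^{C(s+kL)}\PP_0(\mathcal W)$, and \eqref{eq:P0} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
We turn the method into a strategy which ends by opening the $s$ columns where $|x_j|$ is largest. Suppose that fewer than $s/8$ of them lie in $S$. Then there are more than $7s/8$ disjoint pairs $j\in S$, $j'\notin S$ with $|x_j|\le|x_{j'}|$. Each pair contributes at least $\hx_j^2/2\ge1/2$ to $\|x\pm\hx\|^2$, which thus exceeds $7s/16>\|\hx\|^2/16$. It therefore suffices to make the bound in Lemma \ref{lem:game} at most $1/2$, since a bound on the average over $\hx$ holds for some fixed $\hx$. Let $\delta>0$ be a small absolute constant.

(a) Take $k=\lfloor s/(8L)\rfloor$ and $\nu=\lfloor\delta n\rfloor$. Open a column as soon as $k$ of its entries have been read, and expose a row as soon as $\nu$ of its entries have been read. For small $c$, the method reads at most $\nu k/2$ entries and $s\le\nu/2$. At most $\nu$ columns are then opened and at most $k$ rows are exposed. The bound is $\frac14+e^{Cs}\delta^{s/8}\le\frac12$.

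(b) If $L$ is bounded by a constant, use (a). Otherwise expose each row that the method reads, and open each column before it is read. There are no early reads. For $c\le\delta$, at most $k=\lceil\delta s\rceil$ rows are exposed. At most $\delta ns/m+s\le\nu:=2ns/m$ columns are opened, because $m\le n$. The bound is
\[
\tfrac14+e^{C(s+kL)}(2e^{-L})^{s/8},
\]
which is at most $1/2$ when $\delta$ is small and $L$ is large.
\end{proof}

\begin{corollary}\label{cor}
Fix a nonconstant polynomial $h$ and $\varepsilon>0$. Let $n$ be sufficiently large, $s\ge\log^3n$ and $m\le n$. Suppose that either $h(z)=z$ and $m\ge s\log^2n$, or $m\ge(s\log n)^{2+\varepsilon}$. Then, with constants depending only on $h$ and $\varepsilon$,
\[
Q_h(m,n,s)=\Theta\!\left(\frac{ns}{\log(m/s)}\right),\qquad Q_h^{\mathrm{rc}}(m,n,s)=\Theta(ns).
\]
In the second case, for the vectors of Definition \ref{def:Q} with $\log R\le s/\log m$, the optimal number of operations is also $\Theta(ns/\log m)$.
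\end{corollary}

\begin{proof}
In the first case $L_1\ge\frac12\log(m/s)$. In the second, $L_2\ge\frac\varepsilon{2+\varepsilon}\log m$ and $\log(m/s)\ge\frac12\log m$. Theorems \ref{thm:lin} and \ref{thm:poly} give the upper bounds for $Q_h$ and for the number of operations. Theorem \ref{thm:low} gives all the lower bounds, since its vectors have $R\le2$ and norm in $[1,2]$, and each read costs an operation.

It remains to bound $Q_h^{\mathrm{rc}}$ from above. Read $s+1$ rows. Almost surely, the first $s$ equations have finitely many $s$-sparse solutions, one for each support of size $s$ and each choice of roots of $h(z)=y_i$. The last equation removes the wrong ones almost surely, as at the end of the proof of Theorem \ref{thm:poly}. This exhaustive search gives $Q_h^{\mathrm{rc}}\le(s+1)n$.
\end{proof}

\section{Conclusions}\label{sec5}

For the noiseless Gaussian systems of Corollary \ref{cor}, exact sparse recovery costs order $ns/\log(m/s)$ entries. Greedy rows combined with shrinking column blocks attain this order. Whole rows and whole columns cannot, and by Theorem \ref{thm:low}(a) neither can a method confined to $O(s)$ preassigned equations. Once $m\ge(s\log n)^{2+\varepsilon}$, a fixed polynomial nonlinearity changes the cost only by a constant factor.

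The constants have not been optimized, and no numerical experiments are reported. It remains open to find the sharp constant in \eqref{eq:main}, to treat noisy or non-Gaussian systems, and to decide whether a Bregman iteration such as GDBNK attains the same order when its column blocks are chosen adaptively.

\begin{thebibliography}{99}
\bibitem{Lorenz} D.~A. Lorenz, S. Wenger, F. Sch\"opfer, M. Magnor, A sparse Kaczmarz solver and a linearized Bregman method for online compressed sensing, arXiv:1403.7543, 2014.
\bibitem{Gower} R. Gower, D.~A. Lorenz, M. Winkler, A Bregman-Kaczmarz method for nonlinear systems of equations, arXiv:2303.08549, 2023.
\bibitem{BaoJiang} W. Bao, N. Jiang, L. Xing, W. Li, On a stochastic column-block Bregman method for nonlinear systems, arXiv:2605.07136, 2026.
\bibitem{Bao} W. Bao, J. Li, L. Xing, W. Li, A greedy double-block nonlinear Bregman-Kaczmarz method for nonlinear equations, arXiv:2610.15676, 2026.
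\bibitem{CoSaMP} D. Needell, J.~A. Tropp, CoSaMP: Iterative signal recovery from incomplete and inaccurate samples, Appl. Comput. Harmon. Anal. 26 (2009) 301--321.
\bibitem{CLM} T.~T. Cai, X. Li, Z. Ma, Optimal rates of convergence for noisy sparse phase retrieval via thresholded Wirtinger flow, Ann. Statist. 44 (2016) 2221--2251.
\bibitem{SPARTA} G. Wang, L. Zhang, G.~B. Giannakis, M. Ak\c{c}akaya, J. Chen, Sparse phase retrieval via truncated amplitude flow, IEEE Trans. Signal Process. 66 (2018) 479--491.
\bibitem{GLPS} A.~C. Gilbert, Y. Li, E. Porat, M.~J. Strauss, Approximate sparse recovery: optimizing time and measurements, SIAM J. Comput. 41 (2012) 436--453.
\bibitem{CSS} N. Cesa-Bianchi, S. Shalev-Shwartz, O. Shamir, Efficient learning with partially observed attributes, J. Mach. Learn. Res. 12 (2011) 2857--2878.
\bibitem{MS} T. Murata, T. Suzuki, Sample efficient stochastic gradient iterative hard thresholding method for stochastic sparse linear regression with limited attribute observation, NeurIPS, 2018.
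\bibitem{DEM} M. Derezi\'nski, E.~N. Epperly, R.~A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.
\bibitem{LB} E.~S. Lander, D. Botstein, Mapping Mendelian factors underlying quantitative traits using RFLP linkage maps, Genetics 121 (1989) 185--199.
\bibitem{MN} M.~L. Malloy, R.~D. Nowak, Sequential testing for sparse recovery, IEEE Trans. Inform. Theory 60 (2014) 7862--7873.
\bibitem{JHR} K. Jamieson, D. Haas, B. Recht, The power of adaptivity in identifying statistical alternatives, NeurIPS, 2016.
\bibitem{WR} F. Wu, P. Rebeschini, Hadamard Wirtinger flow for sparse phase retrieval, AISTATS, 2021.
\bibitem{BB} M. Brennan, G. Bresler, Reducibility and statistical-computational gaps from secret leakage, COLT, 2020.
\bibitem{Geb} H. Gebelein, Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung, Z. Angew. Math. Mech. 21 (1941) 364--379.
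\bibitem{Ver} R. Vershynin, Introduction to the non-asymptotic analysis of random matrices, in: Compressed Sensing: Theory and Applications, Cambridge University Press, 2012, 210--268.
\end{thebibliography}

\end{document}
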